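# ONE EIGENVECTOR IS ENOUGH: A SHORT PROOF OF THE TRANSFORMER FILTERING THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Repeated self-attention averages its inputs, yet a residual attention layer need not oversmooth. Dovonon, Bronstein and Kusner explained this with a theorem: the dominating eigenvalue of the update decides whether it is a low-pass filter. Their proof expands the features in a full eigenbasis, finds their asymptotic form, and evaluates a limit in three cases. How much of this is needed? We show that one left eigenvector suffices. It bounds the features from below at every depth, so their asymptotic form is never computed and tied eigenvalues cannot cancel. The attention matrix may have complex eigenvalues and need not be diagonalizable. Read literally, the original statement is false, because it omits two conditions that its proof uses. We prove it under these conditions, one of them weakened, and show that neither can be dropped. We also determine the outcome for every input when they fail.

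## 1 INTRODUCTION

Deep stacks of self-attention layers tend to make their tokens alike (Dong et al., 2021). Wang et al. (2022) described this in the language of filters: powers of a positive attention matrix remove every frequency except the lowest.

Dovonon et al. (2024) showed that the residual connection and the weights can reverse this effect. Their main result, which we call the *filtering theorem*, is their Theorem 3.[^1] It says that the update oversmooths if its dominating eigenvalue comes from the eigenvalue $1$ of the attention matrix, and does not if a dominating eigenvalue comes from any other. They reach it by classifying the dominating eigenvalue (their Theorem 1) and describing the limiting features (their Theorem 2).

Our observation is that *the filtering theorem does not depend on what the features converge to*. We contribute the following:

- We prove the filtering theorem by tracking one number, which each layer multiplies by a dominating eigenvalue. The proof uses no eigenbasis of the update, no Jordan form, and no classification of eigenvalues.
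- We show by example which corrections the printed statement needs, and give an exact criterion for every input.
- We replace the case analyses behind the eigenvalue classification and the weight reparameterization with the triangle inequality.

[^1]: Numbering refers to the version that assumes a positive, invertible attention matrix and states Theorem 3 in terms of low-pass filters. The revised arXiv version adds two other measures of oversmoothing and keeps the eigenbasis proof.

## 2 BACKGROUND

**The Update.** Like Dovonon et al., we study one head whose attention $A\in\mathbb R^{n\times n}$ and weights $H:=W_{\mathsf{proj}}^\top W_V^\top\in\mathbb R^{d\times d}$ are shared by all layers. From an input $X_0=X\in\mathbb R^{n\times d}$, with $n\ge2$, the features evolve by

$$X_\ell=X_{\ell-1}+AX_{\ell-1}H^\top. \tag{1}$$

Equivalently, the stacked columns $\mathrm{vec}(X_{\ell-1})$ are multiplied by $I+H\otimes A$.

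**Low and High Frequencies.** Let $\mathbf 1$ be the all-ones vector, and put

$$\mathrm{LFC}[X]:=\tfrac1n\mathbf 1\mathbf 1^\top X,\qquad \mathrm{HFC}[X]:=X-\mathrm{LFC}[X],\qquad R_L:=\frac{\|\mathrm{HFC}[X_L]\|}{\|\mathrm{LFC}[X_L]\|}.$$

Norms are Euclidean for vectors and spectral for matrices. The proofs also hold for the Frobenius norm. We set $R_L=\infty$ when only the denominator vanishes. The symbol $\top$ denotes transposition without conjugation.

**Definition 1** (Wang et al., 2022). *The update is a low-pass filter if $R_L\to0$ for every input $X$.*

## 3 WHAT DECIDES OVERSMOOTHING?

After fixing notation we treat the eigenvalues, the features and filtering, numbering the theorems as Dovonon et al. do. The main result is Theorem 3, and its proof does not use Theorems 1 and 2.

### PRELIMINARIES

**Assumption 1.** *The entries of $A$ are positive, and $A\mathbf 1=\mathbf 1$.*

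Every softmax attention matrix satisfies this. Let the columns of $U\in\mathbb R^{n\times(n-1)}$ be an orthonormal basis of $\mathbf 1^\perp$, so that $\|\mathrm{HFC}[X]\|=\|U^\top X\|$. Put $B:=U^\top AU$.

**Proposition 1** (classical). *We have $U^\top A=BU^\top$. The eigenvalues of $A$ are $\lambda_n^A=1$ and the eigenvalues $\lambda^A_1,\dots,\lambda^A_{n-1}$ of $B$, which have modulus less than $1$. There is $\pi\in\mathbb R^n$ with $\pi^\top A=\pi^\top$ and $\pi^\top\mathbf 1=1$.*

Appendix A contains the proofs of this proposition and of the results below.

### THE EIGENVALUES

Let $\lambda^H_1,\dots,\lambda^H_d$ be the eigenvalues of $H$. Counted with multiplicity, the eigenvalues of the update are $\mu_{ji}:=1+\lambda_j^H\lambda_i^A$. Let $\rho:=\max_{j,i}|\mu_{ji}|$. This is positive, since $\mu_{j1}$ and $\mu_{jn}$ cannot both vanish.

**Definition 2.** *A pair $(j,i)$ **dominates** if $|\mu_{ji}|=\rho$. It is **smoothing** if $i=n$ and **sharpening** if $i<n$.*

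**Theorem 1.** *Suppose that $A$ has real eigenvalues $\lambda_1^A\le\dots\le\lambda_n^A$. Then every dominating eigenvalue equals some $\mu_{jn}$ or $\mu_{j1}$. Put $\alpha:=\max_j|\mu_{jn}|$ and $\beta:=\max_j|\mu_{j1}|$. If $\alpha>\beta$, every dominating pair has $i=n$. If $\alpha<\beta$, every dominating pair has $\lambda_i^A=\lambda_1^A$. If $\alpha=\beta$, both kinds occur.*

This single comparison replaces the original six-case table, which can select the wrong eigenvalue (Section 5).

### THE FEATURES

Fix a dominating pair $(j,i)$, **choosing a sharpening one if possible**. Take unit vectors $u\in\mathbb C^n$ and $w\in\mathbb C^d$ with

$$u^\top A=\lambda_i^Au^\top,\qquad H^\top w=\lambda_j^Hw.$$

Multiplying eq. (1) by $u^\top$ on the left and $w$ on the right gives

$$u^\top X_Lw=\mu_{ji}^L\,u^\top Xw. \tag{2}$$

Call $X$ **generic** if $u^\top Xw\ne0$. Some product $u_kw_l$ is nonzero, so the other inputs form a proper subspace of $\mathbb R^{n\times d}$, which has measure zero.

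For any pair $(j',i')$, let $E_{j'i'}:=v_{i'}^A(v_{j'}^H)^\top$, where $v_{i'}^A$ and $v_{j'}^H$ are right eigenvectors of $A$ and $H$.

**Theorem 2.** *If $(j,i)$ is the only dominating pair, then*

$$\mu_{ji}^{-L}X_L\to s_{ji}E_{ji},\qquad s_{ji}:=\frac{u^\top Xw}{u^\top E_{ji}w}.$$

*If the matrices $E_{j'i'}$ form a basis and $X=\sum s_{j'i'}E_{j'i'}$, then $X_L$ is the sum of $\mu_{j'i'}^Ls_{j'i'}E_{j'i'}$ over the dominating pairs, up to an error $o(\rho^L)$.*

So when one pair dominates, an input is generic exactly when the leading coefficient of Dovonon et al. is nonzero.

### FILTERING

**Theorem 3.** *Let $X$ be generic.*

1. *If only smoothing pairs dominate, then $R_L\to0$ exponentially fast.*
2. *If only sharpening pairs dominate, then $\inf_LR_L>0$.*
3. *If both kinds dominate and $H$ is diagonalizable, then $\inf_LR_L>0$.*

*Moreover, for arbitrary $H$, the update is not a low-pass filter if some sharpening pair dominates.*

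The idea is that a left eigenvector of $A$ with eigenvalue other than $1$ is orthogonal to $\mathbf 1$. For a sharpening pair, eq. (2) therefore sees only $\mathrm{HFC}[X_L]$, and keeps its norm above a constant multiple of $\rho^L$. It does not matter which other eigenvalues tie with $\mu_{ji}$.

The original cases (1) and (2) fall under parts 1 and 2. The original case (3), on ties, falls under parts 2 and 3. When a single sharpening pair dominates, Theorem 2 also identifies the limit of $R_L$ as $\|\mathrm{HFC}[v_i^A]\|/\|\mathrm{LFC}[v_i^A]\|\in(0,\infty]$.

The original proof uses both of our side conditions. It needs a nonzero leading coefficient. It also inverts the matrix with columns $v_j^H\otimes v_i^A$, which requires both $A$ and $H$ to be diagonalizable in every case. We require this only of $H$, and only in part 3.

## 4 WHY THE REPARAMETERIZATION AVOIDS OVERSMOOTHING

Dovonon et al. control smoothing by restricting the spectrum of $H$ (their Corollary 2). Their guarantee holds for every $A$ satisfying Assumption 1, with no diagonalizability condition.

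**Corollary 1.** *If the spectrum of $H$ lies in $[-1,0)$, then only sharpening pairs dominate, and $\inf_LR_L>0$ for generic $X$. If it lies in $(0,\infty)$, then only smoothing pairs dominate, and $R_L\to0$ for generic $X$.*

## 5 RESULTS ON SHARPNESS

Exact examples account for each difference between our statements and the printed ones. Except in the last paragraph, we use the positive invertible matrix

$$A=\frac16\begin{pmatrix}1&5\\4&2\end{pmatrix},\qquad\text{for which } Av=-\tfrac12v\ \text{ with }\ v=\begin{pmatrix}5\\-4\end{pmatrix}.$$

**No case holds for all inputs.** The original theorem is stated for all $X$. Take $d=1$ and $X=a\mathbf 1+bv$, so that $X_L=a(1+H)^L\mathbf 1+b(1-H/2)^Lv$.

| $H$ | Dominating pairs | $X$ | $R_L$ | Printed conclusion |
|---|---|---|---|---|
| $1$ | smoothing | $v$ | $9$ | limit $=0$ |
| $-1/2$ | sharpening | $\mathbf 1$ | $0$ | limit $\ne0$ |
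| $-4$ | both | $\mathbf 1$ | $0$ | limit $\ne0$ |
| $-4$ | both | $\mathbf 1+v$ | $3,9,3,9,\dots$ | limit $\ne0$ |

The first three rows show that some inputs must be excluded. The last shows that under a tie the limit need not exist, which is why Theorem 3 gives a lower bound.

**Part 3 needs a condition on the weights.** Take $H=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)\oplus(-2)$. Then $\rho=2$, and both kinds of pair dominate. The matrix $I-H/2$ has eigenvalues $\frac12,\frac12,2$, so

$$U^\top X_L=U^\top X(I-H^\top/2)^L=O(2^L).$$

With $m:=X^\top\pi$, the first entry of $X_L^\top\pi=(I+H)^Lm$ is $2^Lm_1+L2^{L-1}m_2$. Hence $R_L=O(1/L)$ whenever $m_2\ne0$. Almost every input oversmooths, although a sharpening pair dominates.

**The original table can give the wrong kind of pair.** For $H=\mathrm{diag}(-1,-0.1,0.1)$, it compares $1.1$ with $1.05$ and selects the smoothing eigenvalue $1.1$. The dominating eigenvalue is in fact $1+(-1)(-\frac12)=1.5$, which is sharpening.

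**Positive attention need not have real spectrum.** The original Proposition 1 asserts that it does. The circulant matrix with first row $\frac14(1,2,1)$ has eigenvalues $1$ and $\frac14\omega^{\pm1}$, where $\omega$ is a primitive cube root of unity. We therefore assume a real spectrum in Theorem 1, and use it nowhere else.

## 6 RELATED WORK

The filtering theorem and the reparameterization are due to Dovonon et al. (2024). They build on Di Giovanni et al. (2023), who proved a smoothing/sharpening dichotomy for almost every input to symmetric graph convolutions. Maskey et al. (2023) gave a version for directed graphs with diagonal weights. For ties, the proof of Dovonon et al. notes that one term of the asymptotic sum has a nonzero high-frequency part. Completing it takes a further argument that the terms do not cancel as $L$ varies. Eq. (2) makes both the sum and that argument unnecessary.

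Two later works are closest to ours. Roth (2024) simplified the theory of oversmoothing by reducing it to power iteration, proved through the Jordan form. Applied to $I+H\otimes A$, that argument settles the case of a single dominating eigenvalue, but not the general ties of case (3). Our Theorem 2 is this classical power method. Chen et al. (2025) used the multiplicative ergodic theorem to compute exponential smoothing rates of residual updates, allowing complex spectra and non-diagonalizable matrices. Their result for fixed weights implies part 1 of Theorem 3 for almost every input. In parts 2 and 3 it excludes exponential decay of $R_L$ but not slower decay, which Section 5 shows can occur under a tie.

Our tools are all old. Isolating a mode with a left eigenvector is the idea of the Hautus test in control theory (Hautus, 1969). Separating a weighted mean from the disagreement is standard for consensus problems (Olfati-Saber & Murray, 2004; Li et al., 2011). Wu et al. (2023) project onto $\mathbf 1^\perp$ to study attention, and Wang et al. (2022) discuss the stationary vector $\pi$. Proposition 1 is part of Perron–Frobenius theory, and we prove it by Doeblin's device of subtracting a constant from every entry. Our contribution is to combine these tools into a direct proof of the whole filtering theorem.

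## 7 DISCUSSION

The filtering theorem compares two growth rates. One left eigenvector supplies the lower bound, and the decay of matrix powers supplies the upper bound. The limiting features play no part in either, and so the assumptions needed to describe them can be removed.

**Limitations and Future Work.** Like the original theorem, ours concerns one head with fixed attention and weights, without normalization or feed-forward layers. We do not treat the rank formula of Dovonon et al. (their Corollary 1) or the additional measures in their revised version. Several heads generally share no left eigenvector, so that setting would need a replacement for eq. (2).

## APPENDIX

## A PROOFS

We use two textbook consequences of the fact that every complex square matrix is similar to an upper triangular one.

- **(F1)** The eigenvalues of $I+H\otimes M$, with multiplicity, are $1+\lambda_j^H\lambda_i^M$. To see this, triangularize both factors.
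- **(F2)** If all eigenvalues of $M$ have modulus less than $r$, then $\|M^L\|=o(r^L)$. To see this, conjugate the triangular form by $\mathrm{diag}(1,\delta,\delta^2,\dots)$, with $\delta$ so small that all absolute row sums are less than $r$.

**Proposition 1** (the attention matrix).

*Proof.* Since $I=UU^\top+\frac1n\mathbf 1\mathbf 1^\top$ and $U^\top A\mathbf 1=0$, we have $U^\top A=BU^\top$.

Let $\varepsilon>0$ be the smallest entry of $A$. The matrix $C:=A-\varepsilon\mathbf 1\mathbf 1^\top$ is nonnegative with row sums $1-n\varepsilon$, so its eigenvalues have modulus less than $1$. In the basis $(\mathbf 1/\sqrt n,U)$, the matrices $A$ and $C$ are block triangular, with diagonal blocks $(1,B)$ and $(1-n\varepsilon,B)$ respectively. This proves the claim about eigenvalues.

Finally, take a real $\pi\neq0$ with $\pi^\top A=\pi^\top$. If $\pi^\top\mathbf 1=0$, then $\pi^\top C=\pi^\top$, which is impossible. So we can rescale to get $\pi^\top\mathbf 1=1$. $\square$

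**Theorem 1** (the eigenvalues).

*Proof.* Write $\lambda_i^A=t+(1-t)\lambda_1^A$ with $t\in[0,1]$. Then $\mu_{ji}=t\mu_{jn}+(1-t)\mu_{j1}$. A segment in the disc $|z|\le\rho$ can meet the boundary circle only at its endpoints, which gives the first claim. The others follow from $|\mu_{ji}|\le t\alpha+(1-t)\beta$. $\square$

**Theorem 2** (the features).

*Proof.* The update multiplies each $E_{j'i'}$ by $\mu_{j'i'}$, which gives the second claim.

For the first, eq. (2) shows that the hyperplane $\mathcal K:=\{Z\in\mathbb C^{n\times d}:u^\top Zw=0\}$ is invariant, and that the update acts on the quotient by $\mu_{ji}$. Its eigenvalues on $\mathcal K$ are thus the other $nd-1$, all of modulus less than $\rho$. In particular $E_{ji}\notin\mathcal K$, so $s_{ji}$ is defined. Now apply (F2) on $\mathcal K$ to $X-s_{ji}E_{ji}\in\mathcal K$. $\square$

**Theorem 3** (filtering).

*Proof.* Put $c:=|u^\top Xw|>0$. Eq. (2) gives $|u^\top X_Lw|=c\rho^L$.

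*Part 1.* Since $u$ and $w$ are unit vectors, $\|X_L\|\ge c\rho^L$. Multiplying eq. (1) by $U^\top$ gives

$$\mathrm{vec}(U^\top X_L)=(I+H\otimes B)^L\,\mathrm{vec}(U^\top X). \tag{3}$$

By (F1), the eigenvalues of $I+H\otimes B$ are those of the sharpening pairs, and none of these dominates. By (F2), $\|\mathrm{HFC}[X_L]\|=O(r^L)$ for some $r<\rho$. Hence $\|\mathrm{LFC}[X_L]\|\ge c\rho^L-O(r^L)$, and $R_L=O((r/\rho)^L)$.

*Parts 2 and 3.* Here $\lambda_i^A\ne1$, and $u^\top\mathbf 1=u^\top A\mathbf 1=\lambda_i^Au^\top\mathbf 1$ forces $u^\top\mathbf 1=0$. So $u^\top\mathrm{HFC}[X_L]\,w=u^\top X_Lw$, and

$$\|\mathrm{HFC}[X_L]\|\ge c\rho^L. \tag{4}$$

Multiplying eq. (1) by $\pi^\top$ gives

$$\pi^\top X_L=\pi^\top X(I+H^\top)^L. \tag{5}$$

The eigenvalues of $I+H^\top$ are those of the smoothing pairs. Hence $\|\pi^\top X_L\|\le K\rho^L$ for a constant $K$, by (F2) in part 2 and by diagonalizing $H$ in part 3. The $n$ rows of $\mathrm{LFC}[X_L]$ coincide and $\pi^\top\mathbf 1=1$, so each row equals $\pi^\top\mathrm{LFC}[X_L]$. Thus

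$$\|\mathrm{LFC}[X_L]\|=\sqrt n\,\big\|\pi^\top X_L-\pi^\top\mathrm{HFC}[X_L]\big\|. \tag{6}$$

Dividing by $\|\mathrm{HFC}[X_L]\|$ and using eq. (4), we get $1/R_L\le\sqrt n\,(K/c+\|\pi\|)$ for every $L$.

*The last claim.* Replace a generic $X$ by $X-\mathbf 1\pi^\top X$. This leaves $c$ unchanged and makes eq. (5) vanish. The same bound then holds with $K=0$, for any $H$. $\square$

**Corollary 1** (the reparameterization).

*Proof.* Let $h=\lambda_j^H$ and $a=\lambda_i^A$ for any $j$ and any $i<n$, so that $|a|<1$. If $-1\le h<0$, then

$$|1+ha|\ge1-|h||a|>1-|h|=|1+h|,$$

so no smoothing pair dominates. If $h>0$, then $|1+ha|\le1+h|a|<1+h$, so no sharpening pair dominates. Apply parts 2 and 1 of Theorem 3, respectively. $\square$

## B ADDITIONAL THEOREMS

**Arbitrary inputs and weights.** This section settles the cases that Theorem 3 excludes. Nothing above depends on it.

Given a matrix $M$ and a vector $x$, split $x=\sum_\mu x_\mu$ along the generalized eigenspaces of $M$. For $x_\mu\ne0$, let $k_\mu$ be the largest $k$ with $(M-\mu I)^kx_\mu\ne0$. The *growth* of the sequence $M^Lx$ is the lexicographically largest pair $(|\mu|,k_\mu)$ with $\mu\ne0$ and $x_\mu\ne0$. If there is no such pair, the growth is $(0,0)$. Let $g_{\mathrm{high}}$ be the growth of the sequence in eq. (3), and $g_{\mathrm{low}}$ that of the transposed sequence in eq. (5).

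**Theorem 4.** *Let $H$ be arbitrary, and let $X$ be any input with $X_L\ne0$ for all $L$, so that $R_L$ is defined. If $g_{\mathrm{high}}<g_{\mathrm{low}}$ lexicographically, then $R_L\to0$. Otherwise $\liminf_LR_L>0$.*

*Proof.* For $\mu\neq0$ and $x_\mu\ne0$, the binomial theorem gives

$$M^Lx_\mu=\sum_{k=0}^{k_\mu}\binom Lk\mu^{L-k}(M-\mu I)^kx_\mu,$$

whose norm is $\Theta(L^{k_\mu}|\mu|^L)$. The component with $\mu=0$ eventually vanishes. The map $y\mapsto\sum_\mu\|y_\mu\|$ is a norm, and so is equivalent to $\|y\|$. A sequence of growth $(r,k)$ therefore has norm $\Theta(L^kr^L)$ if $r>0$, and is eventually zero if $r=0$.

Eqs. (3), (5) and (6) hold for all $H$ and $X$. If $g_{\mathrm{high}}<g_{\mathrm{low}}$, then $\|\mathrm{HFC}[X_L]\|=o(\|\pi^\top X_L\|)$, and eq. (6) gives $R_L\to0$. Otherwise $\|\pi^\top X_L\|=O(\|\mathrm{HFC}[X_L]\|)$, and eq. (6) gives $\|\mathrm{LFC}[X_L]\|=O(\|\mathrm{HFC}[X_L]\|)$, so $\liminf_LR_L>0$. $\square$
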